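\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Rows}{\mathscr A}
\newcommand{\Link}{\mathscr L}

\begin{document}
\title{Generalized Fooling Sets and the Spanning Tree Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fooling set of order $k$ is a set of nonzero entries of a slack matrix, at most $k$ of which lie in any one rectangle. Its size divided by $k$ is a lower bound for the rectangle covering number. For the Spanning Tree polytope on $n$ nodes, order $1$ gives $\Theta(n^2)$, whereas the covering number is $\Theta(n^2\log n)$.

We ask which order is needed to reach the covering number, and show that the answer is $n^{\Theta(1)}$: order $k$ never gives more than $O(n^2\log 2k)$, and order $n^{13}$ gives $\Omega(n^2\log n)$. Orders up to $(\log n)^{1/4}$ give only $O(n^2)$.
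\par\medskip
\textbf{Keywords:} Extended Formulations, Fooling Sets, Rectangle Coverings.
\end{abstract}

\section{Introduction}
Let $P_n$ be the convex hull of the characteristic vectors of the trees with node set $[n]$. By Edmonds~\cite{Ed}, it is described by
\begin{align*}
 \textstyle\sum_{e} x_e &= n-1,\\
 \textstyle\sum_{e\subseteq S} x_e &\le |S|-1 &&\text{for } S\subsetneq[n],\ |S|>1,\\
 x_e&\ge 0 &&\text{for every edge } e.
\end{align*}
Form the $0/1$ matrix with a row for each inequality, a column for each tree, and a $1$ wherever the inequality is strict. A \emph{rectangle} is an all-ones submatrix. The least number of rectangles covering all $1$-entries is a lower bound for the size of every extended formulation of $P_n$.

A set $F$ of $1$-entries is a \emph{fooling set of order $k$} if no rectangle contains more than $k$ of them. The notion is due to Dietzfelbinger, Hromkovi\v{c}, and Schnitger~\cite{DHS}; see \cite{FKPT} for its use with polytopes. Order $1$ is the usual fooling set. Every covering needs at least $|F|/k$ rectangles, and we write $\varphi_k(n)$ for the best bound obtainable in this way from orders at most $k$.

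Khoshkhah and Theis proved that $\varphi_1(n)=\Theta(n^2)$~\cite{KT1}, and then that $O(n^2\log n)$ rectangles suffice for a covering~\cite{KT2}. Pelleriti and Pokutta~\cite{PP} recently showed that the covering number, and even its fractional version, is $\Theta(n^2\log n)$. (A later version of their paper gives a near-cubic lower bound for extended formulations, which no covering argument can reach.) The orders in between do not seem to have been studied for $P_n$. How far must the fooling set condition be relaxed before it detects the logarithm?

In this note, we prove that polynomial order is necessary and sufficient for the full logarithm. Logarithms are binary, and all implied constants are absolute.

\begin{theorem}\label{thm:upper}
For all $k\ge1$, we have $\varphi_k(n)=O(n^2\log 2k)$. If $k\le(\log n)^{1/4}$, then $\varphi_k(n)=O(n^2)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
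If $k\ge n^{13}$, then $\varphi_k(n)=\Theta(n^2\log n)$.
\end{theorem}

Theorem~\ref{thm:upper} extends the result of~\cite{KT1}. Theorem~\ref{thm:lower} strengthens the covering bound of~\cite{PP}: the bound is already attained by a submatrix with polynomially many rows and columns. Sampling from the weighting in~\cite{PP} does not give this. That weighting relies on zeros in which a random set of polynomial size lies inside one star of a random tree, and a polynomial sample is unlikely to contain any of them.

We build on several earlier ideas. The rectangles in Section~\ref{sec:upper} are of the kind used in~\cite{KT2}, and the counting of zeros in one column comes from~\cite{KT1}. Stars joined through a middle node, and a telescoping sum over dyadic scales, appear in~\cite{PP}; a related weighting over scales appears in~\cite{AFFHM}. The main new ingredients are a Ramsey argument for Theorem~\ref{thm:upper} and a system of randomly merging cells for Theorem~\ref{thm:lower}.

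\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
The $1$-entries of a single row form a rectangle. Hence the rows ``$x_e\ge0$'' hold at most $k\binom n2$ entries of a fooling set of order $k$, and we ignore them from now on. The remaining matrix is
\[
 f(S,T)=\begin{cases}0,&\text{if $S$ is connected in $T$, i.e., induces a subtree of $T$;}\\ 1,&\text{otherwise.}\end{cases}
\]
Let $(S_1,T_1),\dots,(S_r,T_r)$ be a fooling set of order $k$. For each $i$, fix a node $x_i\notin S_i$ such that $S_i$ meets at least two components of $T_i-x_i$. Let $V_i$ be a smallest nonempty intersection of $S_i$ with such a component, and put $U_i:=S_i\setminus V_i$. Thus $|U_i|\ge|S_i|/2$.

For nodes $a,b$ and a set $R\subseteq[n]$, define the rectangle
\[
 Q(a,b,R):=\{S\mid a,b\in S,\ S\cap R=\emptyset\}\times\{T\mid \text{the $a$--$b$ path in $T$ meets $R$}\}.
\]
It contains $(S_i,T_i)$ whenever $a,b\in S_i$ lie in different components of $T_i-x_i$, $x_i\in R$, and $S_i\cap R=\emptyset$. We prove three counting lemmas.

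\begin{lemma}\label{lem:octave}
For every integer $\ell\ge1$, the sum of $|V_i|$ over all $i$ with $2^\ell\le|S_i|<2^{\ell+1}$ is at most $16kn^2$.
\end{lemma}
\begin{proof}
Choose $a,b\in[n]$ uniformly, and put each node into $R$ with probability $q:=2^{-\ell-1}$, all independently. Each entry in question lies in $Q(a,b,R)$ with probability at least
\[
 \frac{|U_i|\,|V_i|}{n^2}\,q(1-q)^{|S_i|}\ \ge\ \frac{|V_i|}{16n^2}.
\]
These probabilities add up to at most $k$.
\end{proof}

\begin{lemma}\label{lem:small}
For $s\ge 2$, the number of $i$ with $|S_i|\le s$ is at most $k(8ksn+1)$.
\end{lemma}
\begin{proof}
We may assume that all $|S_i|\le s$. Among any $k+1$ indices there are $i\ne h$ with $f(S_i,T_h)=0$. By Tur\'an's theorem, there are at least $\frac r2(\frac rk-1)$ such pairs. So for some $h$, at least $\frac12(\frac rk-1)$ of the sets $S_i$ are connected in $T_h$.

Each of these sets contains an edge $\{a,b\}$ of $T_h$ whose ends lie in different components of $T_i-x_i$. Fix the edge, and put each node into $R$ independently with probability $1/s$. An entry belonging to this edge lies in $Q(a,b,R)$ with probability at least $\frac1s(1-\frac1s)^s\ge\frac1{4s}$. Hence at most $4ks$ entries belong to each edge, and $\frac12(\frac rk-1)\le4ksn$.
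\end{proof}

\begin{lemma}\label{lem:ramsey}
Let $k\le(\log n)^{1/4}$ and $v\in[n]$. The set $I$ of all $i$ with $v\in V_i$, $|V_i|\le\log n$, and $|S_i|>n/k$ has size $O(kn)$.
\end{lemma}
\begin{proof}
Call $J\subseteq I$ \emph{free} if $x_i\notin S_h$ for all $i,h\in J$. In that case every node $u$ lies in at most $k$ of the sets $U_i$, $i\in J$, because these entries belong to $Q(u,v,\{x_i\mid i\in J\})$. Since $|U_i|>n/(2k)$, it follows that $|J|<2k^2$. In particular, this applies to the free sets $I_x:=\{i\in I\mid x_i=x\}$.

Let $P$ be the set of nodes $x$ with $|I_x|>2k$. For each $x\in P$, choose distinct indices $i(x,1),\dots,i(x,2k+1)$ in $I_x$. Draw an arc from $x$ to $y$ if $y\in V_{i(x,c)}$ for some $c$. The out-degrees are at most $(2k+1)\log n$, so some $P'\subseteq P$ of size $\Omega(|P|/(k\log n))$ spans no arc.

For distinct $x,y\in P'$, at most $k$ values of $c$ satisfy $y\in S_{i(x,c)}$, and at most $k$ satisfy $x\in S_{i(y,c)}$. Color the pair $\{x,y\}$ with a remaining value of $c$. If all pairs in a set $P''$ have color $c$, then $\{i(x,c)\mid x\in P''\}$ is free, so $|P''|<2k^2$. The standard bound for multicolor Ramsey numbers gives
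\[
 |P'|<(2k+1)^{(2k+1)\cdot 2k^2}=n^{o(1)}.
\]
Therefore $|I|\le 2kn+2k^2|P|=O(kn)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:small}, there are $O(kn^2)$ entries with $|S_i|\le n/k$. The others fall into at most $\log k+2$ of the ranges of Lemma~\ref{lem:octave}. Hence $r=O(kn^2\log2k)$.

Now let $k\le(\log n)^{1/4}$. There are at most $\log n$ ranges altogether, so at most $16kn^2$ entries have $|V_i|>\log n$. Lemma~\ref{lem:ramsey}, summed over $v$, bounds the number of remaining entries by $O(kn^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
The upper bound follows by summing Lemma~\ref{lem:octave} over all ranges. For the lower bound, we take $n$ sufficiently large and prove the following.

\begin{lemma}[Main Lemma]\label{lem:main}
There is a probability distribution on the $1$-entries of $f$ such that
\begin{enumerate}
\item[(a)] its support meets at most $n^{13}/6$ rows;
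\item[(b)] every entry has probability $2^{-\Omega(n)}$; and
\item[(c)] every rectangle has probability at most $\varepsilon$, where $\varepsilon=\Theta(1/(n^2\log n))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower} from Lemma~\ref{lem:main}]
Put $M:=\lfloor n^{13}/6\rfloor$ and draw $\lfloor M/\varepsilon\rfloor$ independent entries. By~(b), they are distinct with probability $1-o(1)$. For each set of rows occurring in the support, consider the largest rectangle with these rows. By~(c) and Chernoff's bound, it receives $6M$ or more entries with probability at most $2^{-6M}$. By~(a), there are at most $2^M$ such rectangles. So some outcome is a fooling set of order $6M$, and it yields the bound $\lfloor M/\varepsilon\rfloor/(6M)=\Omega(n^2\log n)$.
\end{proof}

\subsubsection*{The distribution}
Our sets will consist of three nodes and two \emph{cells}. Put
\[
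 L:=\lfloor(\log n)/50\rfloor,\qquad \Omega:=[N_0]\times(\mathbb F_2^5)^L,\qquad N_0:=\lfloor n/(2\cdot32^L)\rfloor .
\]
Then $N:=|\Omega|$ lies between $n/3$ and $n/2$, and $2^L\le n^{0.02}$. Points of $\Omega$ are written $y=(y_0,y_1,\dots,y_L)$.

\begin{definition}[Cell]
Let $g=(g_1,\dots,g_L)$ be a sequence of nonzero vectors in $\mathbb F_2^5$, and let $j\in[L]$. Two points $y,y'$ lie in the same \emph{cell of level $j$} if $y_i-y_i'\in\{0,g_i\}$ for $1\le i\le j$, and $y_i=y_i'$ for all other $i$.
\end{definition}

There are $\tau_j:=N/2^j$ cells of level $j$. They have size $2^j$ and depend only on $g_1,\dots,g_j$. Each lies in exactly one cell of every higher level. There are at most $n^{0.1}$ choices of $g$.

Split $[n]$ into sets $X$ and $C$ with $|X|=N$. A bijection $\pi\colon\Omega\to X$ turns the cells into sets of nodes. We call $\pi$ \emph{good for} a set $R\subseteq X$ of size $\rho N$ if, for all $g$ and $j$, at most $\tau_j(1-\rho)^{2^j}+n^{0.6}$ cells of level $j$ are disjoint from $R$.

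\begin{lemma}\label{lem:bijections}
There is a list $\Pi$ of $n^7$ bijections such that, for every $R\subseteq X$, fewer than $n$ of them fail to be good for $R$.
\end{lemma}
\begin{proof}
Fix $R,g,j$ and choose $\pi$ uniformly. The number of cells disjoint from $R$ has mean at most $\tau_j(1-\rho)^{2^j}$, and a transposition changes it by at most $2$. By the bounded differences inequality for permutations~\cite{McD}, it exceeds its mean by $u$ with probability at most $e^{-u^2/(8N)}$. Taking $u=n^{0.6}$ and summing over $g$ and $j$, we see that $\pi$ fails for $R$ with probability at most $e^{-n^{0.1}}$.

Among $n^7$ independent bijections, $n$ or more fail for $R$ with probability at most $n^{7n}e^{-n^{1.1}}<2^{-n}$. Now sum over $R$.
\end{proof}

Put $\gamma:=1/128$ and $\theta:=\gamma^4/9$. Choose the following uniformly at random: $\pi\in\Pi$, the sequence $g$, a level $j$, distinct \emph{centers} $z_1,z_2,z_3\in C$, a node $x\in X$, and two distinct cells $c,c'$ of level $j$. Write $Z:=\{z_1,z_2,z_3\}$.

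Then color every cell of level $j$ and every node of $C$ independently. Color $1$ has probability $1-3\theta$, and each of the colors $0,2,3$ has probability $\theta$. Nodes of $X$, and cells of lower level, inherit the color of the cell containing them. We write $\Prb_j$ for probabilities over this coloring alone.

The experiment \emph{succeeds} if the centers have color $0$, the cells $c,c'$ have color $1$, and $x\notin c\cup c'$. This has probability $\Omega(1)$. In that case, let
\[
 S:=Z\cup c\cup c',
\]
and let $T$ be the following tree. The node $x$ is adjacent to the three centers. Every other node is a leaf, attached to $z_2$ if it has color $2$, to $z_3$ if it has color $3$, and to $z_1$ otherwise. As $x\notin S$, we have $f(S,T)=1$.

Our distribution is that of $(S,T)$ conditioned on success. At most $n^7\cdot n^{0.1}\cdot n^3\cdot\sum_j\tau_j^2\le n^{12.1}$ sets $S$ occur, which gives~(a). The nodes of $C\setminus Z$ choose their neighbors independently, and no choice has probability above $1-2\theta$. This gives~(b).

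\subsubsection*{The probability of a rectangle}
For~(c), fix a rectangle, and let $\Rows$ be its set of rows. For each triple $Z\subseteq C$, put
\[
 R_Z:=\{x\in X\mid\text{no member of $\Rows$ contains } Z\cup\{x\}\},\qquad \rho_Z:=|R_Z|/N.
\]
With probability at least $1-n^{-3}$, the bijection $\pi$ is good for all $R_Z$. Since $n^{-3}=o(1/(n^2\log n))$, we may fix such a $\pi$.

Let $G_j(Z)$ be the graph on the cells of level $j$ in which $cc'$ is an edge if $Z\cup c\cup c'\in\Rows$. Both ends of an edge are disjoint from $R_Z$. Hence every degree $d$ of this graph satisfies
\begin{equation}\label{eq:degree}
 \frac{\rho_Z\,d}{\tau_j^2}\le\frac{w_j(Z)}{N},\qquad\text{where } w_j(Z):=2^j\rho_Z\Bigl((1-\rho_Z)^{2^j}+\frac{n^{0.6}}{\tau_j}\Bigr).
\end{equation}
Since $2^j\rho(1-\rho)^{2^j}\le2\sum_{2^{j-1}<m\le2^j}\rho(1-\rho)^m$, we also have
\begin{equation}\label{eq:scales}
 \sum_{j=1}^L w_j(Z)\le 2+L\,4^Ln^{0.6}/N\le3 .
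\end{equation}

\begin{definition}[Blocked]
A node $z\in C$ is \emph{blocked in color $i$} if some member of $\Rows$ contains $z$ and has all its other nodes in color $i$. The center $z_i$ is \emph{blocked} if it is blocked in color $i$.
\end{definition}

Suppose that the experiment succeeds and that $(S,T)$ lies in the rectangle. Then $cc'\in G_j(Z)$, and no member of $\Rows$ is connected in $T$. A set containing $Z\cup\{x\}$ is connected in $T$, and so is a set which blocks a center. Hence $x\in R_Z$, and no center is blocked. The probability of all this is $O(\Exp_g W/(Ln^3))$, where
\[
 W:=\sum_{j}\ \sum_{(z_1,z_2,z_3)}\frac{\rho_Z}{\tau_j^2}\sum_{cc'\in G_j(Z)}\Prb_j\bigl[\text{$c,c'$ have color $1$, no center is blocked}\bigr].
\]
It remains to prove that $\Exp_gW=O(n)$.

Put $D:=\lceil n^{0.2}\rceil$. For a cell $c$ of level $j$, call $(Z,c)$ \emph{heavy} if $c$ has at least $D$ neighbors in $G_j(Z)$, or if $G_j(Z)$ has a matching with $D$ edges. An edge $cc'$ of $G_j(Z)$ is \emph{light} if neither $(Z,c)$ nor $(Z,c')$ is heavy.

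\begin{lemma}\label{lem:light}
The light edges contribute $o(n)$ to $W$.
\end{lemma}
\begin{proof}
If $G_j(Z)$ has a light edge, then it has a vertex cover of size less than $2D$. Hence it has at most $2D^2$ light edges.

Fix $j$, $z_1$, and the colors of the cells. Let $\Gamma$ be the graph of those pairs $\{a,b\}$ for which $G_j(\{z_1,a,b\})$ has an edge with both ends in color $1$. If $\nu$ is its matching number, then $\Gamma$ has at most $2\nu n$ edges. Moreover, $z_1$ is blocked as soon as one edge of $\Gamma$ has both ends in color $1$, so it is unblocked with probability at most $(6\theta)^\nu$.

Only pairs $\{z_2,z_3\}\in\Gamma$ contribute, and $\nu(6\theta)^\nu\le1$. The total is therefore $O(Ln^2D^2/\tau_L^2)=o(n)$.
\end{proof}

Call a coloring of level $j$ \emph{regular} if the following holds for every heavy $(Z,c)$ of level $j'\le j$: some edge of $G_{j'}(Z)$ has both ends in the color of $c$.

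A cell of level $j$ contains at most $2^L$ cells of level $j'$. Thus a star or matching with $D$ edges offers at least $D/2^{L+1}$ independent chances of obtaining an edge of a prescribed color, each of probability at least $\theta^2$ (in the case of a star, provided that $c$ has that color). By the union bound, the coloring is irregular with probability at most $e^{-n^{0.1}}$. Irregular colorings therefore contribute $o(1)$ to $W$.

For $z\in C$, let $\Link_j(z)$ be the family of all sets $\{a,b,c\}$, consisting of two nodes and one cell of level $j$, such that $(\{z,a,b\},c)$ is heavy. For a regular coloring of level $j$, we have:
\begin{equation}\label{eq:block}
 \text{if $j'\le j$ and a member of $\Link_{j'}(z)$ is entirely of color $i$, then $z$ is blocked in color $i$.}
\end{equation}
For a cell $c$ of level $j$, put
\[
 q(z,c):=\Prb_j[\text{the coloring is regular, $c$ has color $1$, $z$ is not blocked in color $1$}].
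\]
Let $q^*(z,ab)$ be the maximum of $q(z,c)$ over all cells $c$, of any level, for which $(\{z,a,b\},c)$ is heavy; it is $0$ if there is no such cell. The next lemma says that a rectangle cannot profit from using different centers at different levels.

\begin{lemma}\label{lem:key}
For every $z\in C$, we have $\Exp_g\sum_{\{a,b\}}\sqrt{q^*(z,ab)}=O(n)$.
\end{lemma}
\begin{proof}
Go through the members of $\Link_1(z),\dots,\Link_L(z)$, level by level and in lexicographic order within a level. We build lists of node pairs, where list $t$ is associated with a cell $c_t$. The current member $\{a,b,c\}$ is assigned to a listed pair meeting $\{a,b\}$, by the first of these rules that applies.
\begin{enumerate}
\item If $\{a,b\}$ meets the first pair of some list, assign the member to that pair.
\item If $c$ contains none of the cells $c_t$ chosen so far, open a new list with first pair $\{a,b\}$ and cell $c$. Assign the member to this pair.
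\item Take the least $t$ with $c_t\subseteq c$. If $\{a,b\}$ meets no pair of list $t$, append it to that list. Assign the member to a pair of list $t$ meeting $\{a,b\}$.
\end{enumerate}
The pairs within one list are disjoint, and so are the first pairs of different lists. Let $d_t$ be the number of cells of level $L$ containing at least one of $c_1,\dots,c_t$.

Suppose that $\{a,b,c\}\in\Link_j(z)$ is assigned to the $m$th pair of list $t$. Among the members that opened the lists $1,\dots,t$, there are $d_t$ whose cells lie in distinct cells of level $L$, and hence in distinct cells of level $j$. Independently, each of them is entirely of color $1$ with probability at least $1-9\theta$. By~\eqref{eq:block}, we get $q(z,c)\le(9\theta)^{d_t}$.

If $m\ge2$, then Rule~3 was used. The first $m$ pairs of list $t$ came from members whose cells contain $c_t$ and have level at most $j$, so these cells lie in $c$. Again by~\eqref{eq:block}, $q(z,c)\le(6\theta)^m$. In all cases, then, $q(z,c)\le(9\theta)^{m-1}$.

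Together the two bounds give $\sqrt{q(z,c)}\le\gamma^{d_t+m-1}$. A listed pair meets at most $2n$ pairs, so
\[
 \sum_{\{a,b\}}\sqrt{q^*(z,ab)}\le4n\sum_t\gamma^{d_t}.
\]
We finish by showing that $\Exp_g\gamma^{d_t}\le t^{-3}$, where $\gamma^{d_t}$ is read as $0$ if list $t$ is never opened.

Whenever one of $c_1,\dots,c_t$ is chosen, mark its lexicographically first point in $\Omega$. The points marked at levels up to $j$ depend only on $g_1,\dots,g_j$. Call $h\in[L]$ \emph{active} if two points $y,y'$, both marked at levels below $h$, satisfy
\[
 y_0=y_0',\qquad y_i-y_i'\in\{0,g_i\}\ \text{ for } 1\le i<h,\qquad y_h\ne y_h'.
\]
Take the first such pair, and call $h$ \emph{splitting} if $y_h-y_h'\ne g_h$. Given $g_1,\dots,g_{h-1}$, it is determined whether $h$ is active, and an active $h$ is splitting with probability $30/31$. Let $A$ and $B$ be the numbers of active and splitting indices. As $\frac1{31}\cdot8+\frac{30}{31}\cdot\frac8{16}<1$, conditioning successively on $g_1,g_2,\dots$ gives
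\[
 \Exp_g\bigl[8^A16^{-B}\bigr]\le1 .
\]

Assume that list $t$ is opened. Partition the $t$ marked points according to $y_0$ and the residues $y_i \bmod g_i$ for $i\le h$. This partition is strictly refined at every splitting $h$, and it has $d_t$ classes for $h=L$. Hence $B\le d_t$.

Next, consider two marked points in the same cell of level $L$, the later one marked at level $j$. By Rule~2, they lie in different cells of level $j$. So they differ in some coordinate $h>j$, and this $h$ is active. Within a cell of level $L$, each coordinate takes at most two values. Hence $t\le d_t2^A$.

It follows that $8^A16^{-B}\ge(t/d_t)^3\,16^{-d_t}\ge t^3\gamma^{d_t}$, as required.
\end{proof}

We can now sum the contributions of the heavy pairs.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Only $\Exp_gW=O(n)$ is left to prove. For a cell $c$ of level $j$, put
\[
 p(z_1,z_2,z_3,c):=\Prb_j[\text{the coloring is regular, $c$ has color $1$, no center is blocked}].
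\]
Charge every edge that is not light to a heavy end. By Lemma~\ref{lem:light} and~\eqref{eq:degree}, it suffices to show that
\begin{equation}\label{eq:goal}
 \sum_j\ \sum_{(z_1,z_2,z_3)}w_j(Z)\sum_{\substack{c\text{ of level }j\\(Z,c)\text{ heavy}}}p(z_1,z_2,z_3,c)
\end{equation}
has expectation $O(n^2)$.

For each $z\in C$, choose a largest family of disjoint members of $\Link_j(z)$. Let $s_j(z)$ be its size and $K_j(z)$ its union. Every member of $\Link_j(z)$ meets $K_j(z)$. Given $Z$ and $j$, put $s:=\max_{z\in Z}s_j(z)$. Applying~\eqref{eq:block} to a center attaining this maximum gives $p\le(1-\theta^3)^s$. We split~\eqref{eq:goal} into two parts.

\smallskip
\emph{Terms with $c\notin K_j(z)$ for all $z\in Z$.} Here, for each $z\in Z$, the set $K_j(z)$ contains another node of $Z$. A map of a three-element set to itself without fixed points has an orbit covering the whole set. So $Z$ can be ordered as $(a,a',a'')$ with $a'\in K_j(a)$ and $a''\in K_j(a')$. For given $j$ and $s$, there are at most $n(2s)^2$ such triples, and at most $\tau_j$ cells for each. As $w_j(Z)\le3$, these terms add up to
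\[
 O\Bigl(\sum_j n\tau_j\sum_{s\ge1}s^2(1-\theta^3)^s\Bigr)=O(n^2).
\]

\emph{Terms with $c\in K_j(z)$ for some $z\in Z$.} For given $Z$ and $j$, there are at most $3s$ such cells. Each of them satisfies $p\le q^*(z_1,z_2z_3)$ as well as $p\le(1-\theta^3)^s$. Their values of $p$ therefore add up to at most
\[
 3s(1-\theta^3)^{s/2}\sqrt{q^*(z_1,z_2z_3)}=O\Bigl(\sqrt{q^*(z_1,z_2z_3)}\Bigr).
\]
The right-hand side does not depend on $j$. Summing over $j$ with~\eqref{eq:scales}, and then over the centers with Lemma~\ref{lem:key}, gives expectation $O(n^2)$.
\end{proof}

\section{Conclusion and Outlook}
Generalized fooling sets do reach the rectangle covering number of the Spanning Tree polytope, up to a constant factor, and the order required is $n^{\Theta(1)}$. We have not tried to optimize the exponent $13$.

We have not determined $\varphi_k(n)$ for $(\log n)^{1/4}<k<n^{13}$. In that range, Theorem~\ref{thm:upper} places it between $\Omega(n^2)$ and $O(n^2\log k)$. The most interesting remaining question is whether any order $n^{o(1)}$ gives a bound that grows faster than $n^2$.

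\begin{thebibliography}{9}
\bibitem{AFFHM} M.~Aprile, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia. Extension complexity of stable set polytopes of bipartite graphs. arXiv:1702.08741, 2017.
\bibitem{DHS} M.~Dietzfelbinger, J.~Hromkovi\v{c}, and G.~Schnitger. A comparison of two lower-bound methods for communication complexity. \emph{Theoret. Comput. Sci.} 168(1):39--51, 1996.
\bibitem{Ed} J.~Edmonds. Matroids and the greedy algorithm. \emph{Math. Programming} 1:127--136, 1971.
\bibitem{FKPT} S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O.~Theis. Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Math.} 313(1):67--83, 2013.
\bibitem{KT1} K.~Khoshkhah and D.~O.~Theis. Fooling sets and the spanning tree polytope. arXiv:1701.00350, 2017.
\bibitem{KT2} K.~Khoshkhah and D.~O.~Theis. On the combinatorial lower bound for the extension complexity of the spanning tree polytope. arXiv:1702.01424, 2017.
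\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.
\bibitem{PP} N.~Pelleriti and S.~Pokutta. A superquadratic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026. Later version: A near-cubic lower bound on the extension complexity of the spanning tree polytope.
\end{thebibliography}
\end{document}
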